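# Local Stability Yields a PTAS for k-Median and k-Means Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study k-median in finite metrics and k-means in Euclidean space, with both k and the dimension unbounded. Awasthi, Blum and Sheffet [2] gave a PTAS for instances in which giving up one center raises the optimal cost by a constant factor. Their condition measures each cluster against the cost of the whole instance. When the clusters have similar costs, it forces them to be $\Omega(k)$ radii apart for k-median and $\Omega(\sqrt k)$ radii apart for k-means. We obtain a PTAS from a local condition with constant separation: in nearly every cluster, nearly every point lies within one hundredth of the distance from its center to the next center. The assumptions of [2] all imply this condition.**

**When no cluster costs more than a constant times the average, it follows that a ratio of $1+\omega(1/k)$ between the $(k-1)$-optimum and the k-optimum suffices. So does a constant-factor increase after giving up $o(k)$ centers. For k-median, both thresholds are best possible unless P = NP. We also extend the PTAS of [2] to clustering with constraints, and solve its k-median instances exactly in time $n^{O(\sqrt n)}$.**

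## 1. Introduction

The k-median and k-means problems ask for k centers that minimize the sum of the distances, or squared distances, from n data points to their nearest centers. Both are APX-hard when k and the dimension are part of the input. This has led to a search for conditions on the data under which arbitrarily good approximations can be found.

Ostrovsky et al. [23] proposed comparing the optimal cost with k centers to the optimal cost with $k-1$. Awasthi, Blum and Sheffet [2] proved that a ratio of $1+\alpha$, for any constant $\alpha>0$, gives a PTAS. Their proof covers the larger class of $\beta$-*distributed* instances. Cohen-Addad and Schwiegelshohn [12] showed that local search is a PTAS on a slightly larger class, and Goyal, Jaiswal and Kumar [16] gave a faster scheme for k-means. All of these need a constant stability parameter. For $\alpha$ near $1/\log n$, the known polynomial-time ratios for k-median are $2+\epsilon$ [10], $1.89+\epsilon$ [8], and the ratio $1+2/e+\epsilon$ announced for all instances in [22]. Without further assumptions, a PTAS in that range would contradict Gap-ETH [10].

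A constant $\alpha$ is a strong demand when k is large: as Ben-David [6] points out, it forces a separation that grows with k. In this paper we remove that dependence. Call a cluster $\eta$-*tight* if all but an $\eta$ fraction of its points lie within one hundredth of the distance from its center to the next center. Our main result, Theorem 5.7, gives a $(1+\epsilon)$-approximation whenever the optimal clusters are $\mathrm{poly}(\epsilon)$-tight. It allows two kinds of exceptions: any $m$ clusters, and any further collection that carries a small enough share of the cost. The running time is $n^{m+O(1/\epsilon^3)}$ for k-median and $n^{O(m/\epsilon+1/\epsilon^4)}$ for k-means.

The instances of [2] and [12] satisfy this hypothesis for every $\epsilon$, with constant $m$. Many others do too. Call an instance *balanced* if each optimal cluster costs $O(1/k)$ of the total. On balanced instances we get a PTAS once $\alpha=\omega(1/k)$, which weakens the assumption of [2] by almost a factor of k. We also get one if a constant-factor increase appears only after $o(k)$ centers are removed. For k-median we show that neither bound can be improved. Under the $(1+\alpha,\delta)$ approximation-stability of Balcan et al. [4], the PTAS of [2] needs every target cluster to have more than $\delta n$ points. Any constant fraction of $\delta n$ is enough for ours.

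Constant separation has been studied under the name center proximity. Exact algorithms are known when every point is much closer to its own center than to any other [3], [5]. Balcan and Liang [5] also allow exceptional points, provided that their total number is below the size of the smallest cluster. These results use smaller constants than ours. We allow exceptional points in proportion to each cluster, and they may account for most of the cost.

Our second result concerns constraints on the partition, such as bounds on the cluster sizes. The general approximation schemes for such problems are exponential in k [13], [7]. On the instances of [2], we give a PTAS for every constraint that has an efficient assignment procedure and raises the optimum by at most a constant factor.

The main proof has two cases: either the instance is close to stable in the sense of [2], or a few surplus centers are cheap to remove. This division comes from Li and Svensson [20] and Cohen-Addad et al. [10]. In the first case, we show that all good clusterings nearly agree; a statement of this kind for local optima appears in [12]. In the second, we round a linear program over a laminar family of candidate clusters. Here we use the radii of Mettu and Plaxton [21], dummy centers in the spirit of [11], and top-down rounding on a tree as in [15]. The new ingredients are the load constraints that price outlying points and the bound on the variance of the number of centers.

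Section 2 fixes notation. Section 3 defines local stability, derives it from the earlier conditions and proves the lower bounds. Section 4 treats the first case, together with constraints. Section 5 treats the second case and proves the main theorem. Section 6 lists open problems.

## 2. Notation and Preliminaries

Let $X$ be the n data points, some of which may coincide. For k-median, set $p=1$; here $X$ is a finite metric and centers are data points. For k-means, set $p=2$; here $X$ lies in a Euclidean space and centers are arbitrary. Inputs are rational, and running times omit factors polynomial in the input length. The notation $O(\cdot)$ hides absolute constants.

We write $B(c,r)$ for the set of data points at distance at most $r$ from $c$. For $U\subseteq X$, let $\mathrm{cost}(U,c)=\sum_{x\in U}d(x,c)^p$ and $\mathrm{cost}(U)=\min_c\mathrm{cost}(U,c)$. For a set of centers $A$, let $\mathrm{val}(A)=\sum_x d(x,A)^p$. For $a,b\ge0$ and $0<\epsilon\le 1$,

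$$(a+b)^p\le 2(a^p+b^p),\qquad (a+b)^p\le(1+\epsilon)a^p+(2/\epsilon)b^p. \tag{1}$$

A k-clustering is a partition $C_1,\dots,C_k$ of $X$, possibly with empty parts, together with centers $c_1,\dots,c_k$. We put

$$n_i=|C_i|,\qquad \rho_i=\min_{i'\ne i}d(c_i,c_{i'}),\qquad \Delta_i=n_i\rho_i^p .$$

The *half-ball* of cluster $i$ is the open ball of radius $\rho_i/2$ around $c_i$ in the ambient space. Half-balls are pairwise disjoint.

Outside Section 4, these symbols refer to an optimal clustering. Its cost is $\mathsf{OPT}$, and cluster $i$ contributes $\mathsf{OPT}_i$. The optimum with $k-t$ centers is $\mathsf{OPT}_{(k-t)}$. We assume $k\ge2$ and $\mathsf{OPT}>0$, so that all $n_i$ and $\rho_i$ are positive. A constant-factor approximation can be computed deterministically in polynomial time [1], [19]. We fix one and call its cost $V$.

**Fact 2.1.** *Let $p=2$, and let $\mu_U$ be the mean of a nonempty set $U$.*

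- *(a) For every $c$, $\mathrm{cost}(U,c)=\mathrm{cost}(U)+|U|\,\|c-\mu_U\|^2$.*
- *(b) [18] The mean $c$ of some multiset of $\lceil1/\epsilon\rceil$ points of $U$ has $\mathrm{cost}(U,c)\le(1+\epsilon)\mathrm{cost}(U)$.*
- *(c) [23] If $\emptyset\ne I\subseteq U$, then $\|\mu_U-\mu_I\|^2\le\frac{|U\setminus I|}{|I|}\cdot\frac{\mathrm{cost}(U)}{|U|}$.*

To *guess* a center means to try all n data points for k-median, or all $n^{\lceil 1/\epsilon\rceil}$ means from (b) for k-means.

## 3. Stability Properties

We first define our condition, and then show that each of the earlier conditions implies it.

**Definition 3.1.** *The* core *of cluster $i$ is $B(c_i,\rho_i/100)$. The cluster is* $\eta$-tight *if at most $\eta n_i$ of its points lie outside the core, and* loose *otherwise. An instance is* $(m,\eta,\zeta)$-locally stable *if it has an optimal clustering in which, after at most $m$ clusters are set aside, the loose clusters have total cost at most $\zeta\,\mathsf{OPT}$.*

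**Fact 3.2.** *(a) A loose cluster has $\Delta_i<10^4\,\mathsf{OPT}_i/\eta$. (b) Among any $s$ clusters there are at least $s/3$ such that deleting the centers of any subset $I$ of them raises the cost by at most $\sum_{i\in I}\Delta_i$.*

*Proof:* A loose cluster has $\mathsf{OPT}_i>\eta n_i(\rho_i/100)^p$, which gives (a).

Sending $C_i$ to the center nearest to $c_i$ adds at most $\Delta_i$ to the cost, by the triangle inequality or Fact 2.1(a). Join each cluster to that neighbor. The resulting graph has at most one cycle per component, so it is 3-colorable. For (b), take the most frequent color among the $s$ clusters. ∎

### A. ORSS-Separability

The condition of [23] removes one center. We allow the removal of $t$ centers.

**Claim 3.3.** *Suppose $\mathsf{OPT}_{(k-t)}>(1+\alpha)\mathsf{OPT}$, and all but $m$ clusters cost at most $w\,\mathsf{OPT}$ each. If $tw\le\min\{\zeta/3,\ \eta\alpha/10^4\}$, then the instance is $(m,\eta,\zeta)$-locally stable.*

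*Proof:* Set the $m$ clusters aside. By Fact 3.2(a), each remaining loose cluster has $\Delta_i\le\alpha\,\mathsf{OPT}/t$. If there were $3t$ of them, Fact 3.2(b) would let us delete $t$ centers at an extra cost of at most $\alpha\,\mathsf{OPT}$. So there are fewer than $3t$, and they cost at most $3tw\,\mathsf{OPT}$ in total. ∎

Every instance allows $w=1/(m+1)$. Hence constant $t$ and $\alpha$ give local stability with constant $m$, with no balance assumption.

### B. BBG-Stability

An instance is $(1+\alpha,\delta)$ approximation-stable [4] if every k-clustering of cost at most $(1+\alpha)\mathsf{OPT}$ agrees with a fixed target clustering on all but $\delta n$ points, up to relabeling. The next claim extends [2, Claim 3.4], which is the case $t=1$.

**Claim 3.4.** *If such an instance has target clusters of size greater than $\delta n/t$, where $t<k$, then $\mathsf{OPT}_{(k-t)}>(1+\alpha)\mathsf{OPT}$.*

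*Proof:* View a $(k-t)$-clustering as a k-clustering with $t$ empty parts. Every relabeling matches $t$ target clusters to empty parts, and so misplaces more than $\delta n$ points. ∎

### C. β-distributed implies locally stable

Call a point $x$ *distant* if $d(x,c_i)^p\ge\beta\,\mathsf{OPT}/n_i$ for every cluster $i$ other than its own. An instance is $\beta$-distributed if all points are distant. This is the weakest assumption in [2]. The relaxation in [12] asks only that a constant fraction of each cluster be distant.

**Claim 3.5.** *If at least a $\phi$ fraction of each cluster is distant, then all but $8/(\phi\beta)$ clusters have $\Delta_i\ge\beta\,\mathsf{OPT}/16$. Hence, for every $\eta>0$, the instance is $(m,\eta,0)$-locally stable with $m=O(\frac1{\phi\beta}+\frac1{\eta\beta})$.*

*Proof:* Let $R_i=(\beta\,\mathsf{OPT}/n_i)^{1/p}$. Call cluster $i$ cheap if $\mathsf{OPT}_i\le\phi\beta\,\mathsf{OPT}/4$. A cheap cluster has a distant point within $R_i/2$ of its center. Two cheap clusters with $R_i\ge R_{i'}$ therefore satisfy $d(c_i,c_{i'})\ge R_i/2$.

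It follows that the open balls of radius $R_i/4$ around cheap centers are disjoint. Each of the at most $4/(\phi\beta)$ other centers lies in at most one of these balls. Every cheap cluster whose ball avoids those centers has $\rho_i\ge R_i/4$, which proves the first statement. By Fact 3.2(a), a loose cluster of this kind costs $\Omega(\eta\beta\,\mathsf{OPT})$, which proves the second. ∎

### D. Hardness at the boundary

Neither a fixed $\eta$ nor a ratio of $1+O(1/k)$ is enough for a PTAS.

**Theorem 3.6.** *For every fixed integer $W\ge100$, it is NP-hard to approximate k-median within $1+\Omega(1/W)$ on instances with the following properties:*

- *some optimal clustering has only $(3/W)$-tight clusters, each of cost at most $8\,\mathsf{OPT}/k$;*
- *$\mathsf{OPT}_{(k-t)}>(1+\frac{Wt}{8k})\mathsf{OPT}$ for all $1\le t<k$.*

*Moreover, under ETH and for every fixed $\alpha$, instances with $\mathsf{OPT}_{(k-1)}>(1+\alpha)\mathsf{OPT}$ cannot be solved exactly in time $2^{o(\sqrt n)}$.*

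*Proof:* Take a 3-CNF formula with k variables, each in at most five clauses, and with $s\le5k$ clauses. Place $W$ points at a site for each literal, and one point at a site for each clause. Complementary literals are at distance 1. A clause is at distance $W$ from its literals. All other pairs of sites are at distance $W+1$. This is a metric because the pairs at distance 1 form a matching.

Suppose some variable has no center. Giving it one saves at least $2W^2-W$. Some other center lies on a clause or shares its variable with a second center, and removing it costs at most $4W+1$. So optimal solutions pick one literal per variable, and

$$\mathsf{OPT}=(k+s)W+u\in[kW,\,8kW],$$

where $u$ is the least possible number of unsatisfied clauses.

Assign each clause to a nearest center among its own variables. Each cluster then has $2W$ points in its core and at most five others, and it costs at most $8W$. With $k-t$ centers, at least $t$ variables have none, so $\mathsf{OPT}_{(k-t)}>\mathsf{OPT}+tW^2$. This proves both properties.

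Feige [14] showed that for $s=5k/3$ it is NP-hard to distinguish $u=0$ from $u\ge\epsilon_0s$, for an absolute constant $\epsilon_0>0$. This gives the gap. For the last statement, take $W=\max\{100,\lceil8\alpha k\rceil\}$, so that n is quadratic in k. Under ETH, satisfiability of these formulas cannot be decided in time $2^{o(k)}$ [17]. ∎

## 4. A PTAS for Globally Stable Instances, with Constraints

A *constraint* is a family $\mathcal P$ of partitions of $X$ into at most k parts. The cost of a partition is the sum of $\mathrm{cost}(U)$ over its parts, so two parts may use the same center. We assume a polynomial-time *assignment procedure*: given a list of k centers, it returns the cheapest assignment of points to centers whose partition lies in $\mathcal P$. Minimum-cost flow provides one for uniform upper and lower bounds on cluster sizes, and for the rule that points of equal color must be separated.

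Let $\Phi>0$ be the optimal cost in $\mathcal P$, and let $0<\beta\le1$. This section assumes:

> (∗) Some k-clustering $C_1,\dots,C_k$ of cost at most $\Phi$ has $\Delta_i\ge\beta\Phi$ for all but $t$ clusters.

This clustering need not belong to $\mathcal P$, and it need not assign points to their nearest centers.

**Algorithm Intuition:** Under (∗), moving a point into or out of $C_i$ costs about $\beta\Phi/n_i$. A clustering of cost $O(\Phi)$ can afford few such moves, so all such clusterings nearly coincide. We can therefore start from a constant-factor approximation and replace only a few of its centers.

**Lemma 4.1.** *Every k-clustering $T_1,\dots,T_k$ of cost $O(\Phi)$ can be indexed so that, after $O(t+1/\beta)$ indices are omitted, $\sum_i|C_i\triangle T_i|/n_i=O(1/\beta)$.*

*Proof:* Let $w_x$ be the sum of the distances from $x$ to its centers in the two clusterings. By (1), $\sum_xw_x^p=O(\Phi)$.

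If the half-ball of $C_i$ contains no center of $T$, then $w_x\ge\rho_i/2$ throughout $C_i$, so $C_i$ contributes at least $\Delta_i/4$ to this sum. Thus at most $t+O(1/\beta)$ half-balls contain no center. There are k half-balls and k centers, so no more than that number contain two or more. Omit all these indices, along with the $t$ exceptions in (∗).

For each remaining $i$, let $T_i$ be the cluster whose center lies in half-ball $i$. A point of $C_i\setminus T_i$ has its $T$-center outside that half-ball. A point of $T_i\setminus C_i$ has its $C$-center at distance at least $\rho_i$ from $c_i$. In both cases $w_x\ge\rho_i/2$, and so $w_x^p\ge\beta\Phi/(4n_i)$. Each point lies in at most two of the sets $C_i\triangle T_i$, and the bound follows. ∎

**Lemma 4.2.** *Let $T\cap K\ne\emptyset$ and $|T\triangle K|\le\xi|T\cap K|$, where $\xi\le1$. If $b$ is an optimal center of $K$, then*

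$$\mathrm{cost}(T,b)\le\mathrm{cost}(T)+4\xi\,(\mathrm{cost}(T)+\mathrm{cost}(K)).$$

*Proof:* Let $c$ be an optimal center of $T$. For $p=1$, the optimality of $b$ for $K$ gives $\mathrm{cost}(T,b)-\mathrm{cost}(T)\le|T\triangle K|\,d(b,c)$. The triangle inequality gives $|T\cap K|\,d(b,c)\le\mathrm{cost}(T)+\mathrm{cost}(K)$.

For $p=2$, the excess is $|T|\,\|b-c\|^2$. Compare both $b$ and $c$ with $\mu_{T\cap K}$ using Fact 2.1(c), and note that $|T|\le2|K|$. ∎

**Theorem 4.3.** *Under (∗), a partition in $\mathcal P$ of cost at most $(1+\epsilon)\Phi$ can be found deterministically. The time is $n^{O(g)}$ for k-median and $n^{O(g/\epsilon)}$ for k-means, where $g=t+1/(\beta\epsilon)$. For k-median, an optimal partition can be found in time $n^{O(t+1/\beta+\sqrt{n/\beta})}$.*

*Proof:* Let $K_1,\dots,K_k$ be the constant-factor approximation to the unconstrained problem, and compute an optimal center $b_i$ of each $K_i$. Try every way of replacing $O(g)$ of the $b_i$ by guessed centers. Run the assignment procedure on each list and return the best result.

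For the analysis, let $T$ be optimal in $\mathcal P$, and apply Lemma 4.1 to both $T$ and $K$. Outside $O(t+1/\beta)$ omitted indices, the numbers

$$s_i=\frac{|C_i\triangle T_i|+|C_i\triangle K_i|}{n_i}$$

sum to $O(1/\beta)$. Guess the center of $T_i$ when $i$ is omitted or $s_i>\epsilon$. There are $O(g)$ such indices. For the others, and $\epsilon\le1/2$, Lemma 4.2 applies with $\xi=2\epsilon$. So $T$ costs $(1+O(\epsilon))\Phi$ with these centers, and it remains to rescale $\epsilon$.

For the exact algorithm, guess also at every index with $s_i>0$. At all other indices $T_i=K_i$. If $q$ indices have $s_i>0$, then Cauchy–Schwarz over those indices gives $q^2\le(\sum n_i)(\sum1/n_i)=O(n/\beta)$. ∎

By Claim 3.5, condition (∗) holds with constant parameters on every instance covered by [2] or [12], for every constraint whose optimum is within a constant factor of $\mathsf{OPT}$. By Theorem 3.6, the exponent of the exact algorithm is optimal under ETH up to a logarithmic factor.

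## 5. A PTAS for any Locally Stable Instance

Let $\epsilon$ be smaller than a suitable absolute constant, and set

$$\eta=\epsilon^4,\qquad J=\lceil\eta^{-2}\rceil,\qquad \zeta=\epsilon^3\,49^{-2J}.$$

We assume $(m,\eta,\zeta)$-local stability and find a solution of cost $(1+O(\epsilon))\mathsf{OPT}$.

Let $j\in\{0,\dots,k\}$ be the largest integer such that at least $j$ clusters have $j\Delta_i\le V$, and put $\lambda=V/(j+1)$. By maximality,

$$\text{at most } j \text{ clusters have } \Delta_i\le\lambda. \tag{2}$$

If $j<\epsilon^{-2}$, then (∗) holds for the unconstrained problem with $t=j$ and $\beta=1/(j+1)$, and Theorem 4.3 gives the solution we want. From now on $j\ge\epsilon^{-2}$. We will often use $j\lambda\le V=O(\mathsf{OPT})$ and $V\le 2j\lambda$.

The algorithm tries all values of $j$. It also guesses a set $M$ of centers for the clusters set aside in Definition 3.1 and for those of cost above $\epsilon^3V$. There are at most $m+\epsilon^{-3}$ such *guessed* clusters. We analyze the run in which all these choices are correct.

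**Algorithm Intuition:** A surplus center can be removed at a cost of $O(\lambda)$, so we can afford $O(\epsilon j)$ of them. Each tight cluster nearly equals a set in a laminar family that we can compute. The difficulty lies with the points outside these sets, whose cost depends on which other sets are chosen. We let each such point pay only for the trip to another data point, called its *sponsor*, and we limit the load on every sponsor. If a sponsor is likely to be served cheaply, the rest of the trip is short. Otherwise the sponsor's own expected cost is large enough to cover its small load.

### A. Clustering Locally Stable Instances

For any point $c$, let $h(c)$ be the least $r$ with $|B(c,r)|\,r^p\ge\lambda$. This function is positive. It is also 1-Lipschitz, because $B(c',h(c)+d(c,c'))\supseteq B(c,h(c))$. With $L=122$, define

$$\pi(x)=\min\Big\{d(x,M),\ \min_{y\in X}\big(d(x,y)+Lh(y)\big)\Big\},$$

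$$\bar d(x,A)=\min\{d(x,A),\pi(x)\},\qquad \overline{\mathrm{val}}(A)=\sum_x\bar d(x,A)^p .$$

Thus $\bar d$ offers a dummy center at distance $Lh(y)$ from each data point $y$. Both $\pi$ and $\bar d(\cdot,A)$ are 1-Lipschitz.

Let $\mathcal L$ be a laminar family of nonempty subsets of $X$. Our linear program has the following nonnegative variables:

- $y_v$, for choosing $v\in\mathcal L$ as a cluster;
- $q_x$, for letting $x$ pay $\pi(x)^p$;
- $P_{xz}$, for making $z$ the sponsor of $x$.

The variable $P_{xz}$ exists only for *admissible* pairs, namely those with $x\ne z$ and $\pi(z)\le600L\,d(x,z)$. For $u\in\mathcal L$, write $\sigma_u=1-\sum_{v\supseteq u}y_v$. Add a formal root $\top$ that contains every point and has $\sigma_\top=1$. The program is

$$
\begin{aligned}
\min\quad&\sum_v y_v\,\mathrm{cost}(v)+\sum_xq_x\pi(x)^p+\sum_{x,z}P_{xz}\,d(x,z)^p\\
\text{s.t.}\quad&\sum_{v\ni x}y_v+q_x+\sum_zP_{xz}=1&&(x\in X),\\
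&\sum_{x\in u}P_{xz}\le4\eta\,\sigma_u&&(u\in\mathcal L\cup\{\top\},\ z\in u),\\
&\sum_vy_v\le k-|M|.
\end{aligned}
$$

We call the second family the *load constraints*. The full algorithm appears in Figure 1.

> 1) **Candidate Stage:** Build the family of Lemma 5.1. Let $\mathcal L$ consist of its sets of cost at most $\epsilon^3V$. Call the maximal sets of $\mathcal L$ *top sets*.
>
> 2) **LP Stage:** Solve the linear program.
>
> 3) **Rounding Stage:**
>    - a) Mark each $v\in\mathcal L$ independently with probability $y_v/(y_v+\sigma_v)$, reading $0/0$ as $0$. Select the maximal marked sets.
>    - b) If a top set contains more than $\tau=\lceil\epsilon^2j\rceil$ selected sets, *collapse* it: replace them by the top set itself.
>    - c) Let $A$ consist of $M$ and an optimal center of each resulting set.
>
> 4) **Repair Stage:**
>    - a) While some $y\in X$ has $\bar d(y,A)\ge Lh(y)$, add $y$ to $A$.
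>    - b) While $|A|>k$, delete the center whose removal raises $\mathrm{val}(A)$ least.

*Figure 1. The algorithm for locally stable instances, for fixed $j$ and $M$.*

We begin with the candidate family. The radii to which we apply the next lemma all lie between $2^{-N}$ and $2^N$, for some $N$ polynomial in the input length and $1/\epsilon$.

**Lemma 5.1.** *In polynomial time one can build a laminar family with the following property. Suppose a point $c$ and a radius $R\in[2^{-N},2^N]$ satisfy $0<|B(c,49R)|\le(1+2\eta)|B(c,R)|$. Then there are a set $v$ in the family and a nonempty $Z\subseteq v$ such that:*

- *(a) $v\subseteq B(c,19R)$;*
- *(b) $|B(c,R)\setminus Z|\le2\eta|Z|$;*
- *(c) $d(x,z)\ge R/3$ for all $x\in X\setminus v$ and $z\in Z$.*

*Proof:* Consider the pairs $(a,r)$ in which $a\in X$, the radius $r\in[2^{-N},2^{N+2}]$ is a power of $9/8$, and $|B(a,21r)|\le(1+2\eta)|B(a,r)|$. Process them in nondecreasing order of $r$. Skip $(a,r)$ if $B(a,2r)$ meets a set created by a pair of radius greater than $r/6$. Otherwise, create the union of $B(a,2r)$ with all earlier sets that meet it.

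Each earlier set is contained in the new set or disjoint from it, so the family stays laminar. By induction, the new set lies in $B(a,3r)$, since each set that it absorbs has diameter at most $r$.

Given $c$ and $R$, choose $a\in B(c,R)$ and a grid radius $r\in[2R,9R/4]$. Then $B(c,R)\subseteq B(a,r)$ and $B(a,21r)\subseteq B(c,49R)$, so the pair $(a,r)$ is processed. Whether or not it is skipped, $B(a,2r)$ meets a set $v$ created by a pair $(a',r')$ with $r/6<r'\le r$. Put $Z=B(a',r')$.

Part (a) holds because $v\subseteq B(a,2r+6r')\subseteq B(c,19R)$. For (b), the bound $d(a,a')\le2r+3r'$ gives $B(c,R)\subseteq B(a,r)\subseteq B(a',21r')$. Part (c) holds because $v\supseteq B(a',2r')$ and $r'>R/3$. ∎

**Lemma 5.2.** *The linear program has value at most $(1+O(\epsilon))\mathsf{OPT}$.*

*Proof:* We choose at most one set for each cluster that is not guessed, and say how the other points pay.

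*Case 1: a guessed cluster.* Set $q_x=1$ on $C_i$. This costs at most $(1+\epsilon)\mathsf{OPT}_i$.

*Case 2: any other tight cluster.* Let $R=\rho_i/100$. Then $B(c_i,49R)\subseteq C_i$, so Lemma 5.1 applies and gives $Z\subseteq v\subseteq C_i$. We choose $v$. It belongs to $\mathcal L$ because $\mathrm{cost}(v)\le\mathrm{cost}(v,c_i)\le\mathsf{OPT}_i\le\epsilon^3V$. Tightness and (b) give

$$|C_i\setminus Z|\le3\eta n_i\le4\eta|Z|.$$

Let $\ell=\max\{\rho_i,(\lambda/n_i)^{1/p}\}$. For $z\in Z$, the ball $B(z,2\ell)$ contains the core, and hence at least $n_i/2$ points. So $h(z)\le2\ell$.

If $\Delta_i>\lambda$, then $\ell=\rho_i$. Set $P_{xz}=1/|Z|$ for all $x\in C_i\setminus v$ and $z\in Z$. These pairs are admissible, since (c) gives $\pi(z)\le2L\rho_i\le600L\,d(x,z)$. Each $z$ receives load at most $4\eta$. By (1), the cluster pays at most $(1+\epsilon+8\eta/\epsilon)\mathsf{OPT}_i$.

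If $\Delta_i\le\lambda$, then $\ell^p=\lambda/n_i$. Set $q_x=1$ on $C_i\setminus v$. The dummy center at any $z\in Z$ gives $\pi(x)\le d(x,c_i)+(2L+1)\ell$. By (1), the cluster pays at most $(1+\epsilon)\mathsf{OPT}_i+O(\eta\lambda/\epsilon)$. By (2), there are at most $j$ such clusters.

*Case 3: any other loose cluster.* Let $H=h(c_i)$, and let $R_s=\epsilon H\,49^{-s}$ for $s=0,\dots,J$. The minimality of $H$ gives $|B(c_i,R_0)|\le\lambda/H^p$.

Suppose that $c_i$ and some $R_s$ with $s\ge1$ satisfy the hypothesis of Lemma 5.1. We then choose the resulting set $v$. It lies in $B(c_i,R_0)$, so $\mathrm{cost}(v)\le\epsilon\lambda\le\epsilon^3V$, and $v\in\mathcal L$. If there is no such $s$, we choose no set, and

$$|B(c_i,R_J)|\le(1+2\eta)^{-J}|B(c_i,R_0)|\le\eta\lambda/H^p .$$

Either way, at most $2\eta\lambda/H^p$ points of $B(c_i,R_J)$ are left uncovered.

Set $q_x=1$ on the uncovered points of $C_i$, and use $\pi(x)\le Lh(x)\le L(H+d(x,c_i))$. Those within $R_J$ of $c_i$ pay $O(\eta\lambda)$ in total. Each of the others pays $O(49^{2J}\epsilon^{-2})\,d(x,c_i)^p$.

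By (2) and Fact 3.2(a), at most $j+10^4\zeta\,\mathsf{OPT}/(\eta\lambda)=O(j)$ clusters fall under Case 3. Together they pay

$$O(\epsilon j\lambda)+O(49^{2J}\epsilon^{-2}\zeta)\,\mathsf{OPT}=O(\epsilon)\,\mathsf{OPT}.$$

Finally, set $y_v=1$ for the maximal chosen sets, and reset $q_x$ and all $P_{xz}$ to zero for the points $x$ they cover. This does not increase the total. If $\sigma_u=0$, then all of $u$ is covered and its load constraints hold trivially. Otherwise $\sigma_u=1$, and they hold because the sets $Z$ of Case 2 are disjoint. ∎

We analyze the Repair Stage next, since the analysis of the rounding depends on it. Define

$$\Psi(A)=\overline{\mathrm{val}}(A)+120\lambda\,(|A|-k)^+ .$$

**Lemma 5.3.** *Let $A\supseteq M$. Each addition in step 4(a) lowers $\overline{\mathrm{val}}$ by at least $120\lambda$, and $\overline{\mathrm{val}}=\mathrm{val}$ when that step ends. If $\Psi(A)\le2V$, the Repair Stage returns at most k centers of value at most $\Psi(A)$.*

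*Proof:* When $y$ is added, each $x\in B(y,h(y))$ sees $\bar d(x,A)$ fall from at least $(L-1)h(y)$ to at most $h(y)$. The gain is at least $(L-2)\lambda=120\lambda$, so $\Psi$ does not increase. At the end of the step, all $x,y\in X$ satisfy

$$\bar d(x,A)\le d(x,y)+\bar d(y,A)<d(x,y)+Lh(y).$$

So no dummy center is in use, and $\bar d(x,A)=d(x,A)$.

It remains to show that whenever $|A|>k$ and $\mathrm{val}(A)\le2V$, some center can be deleted at a cost of at most $120\lambda$. We use a standard projection argument (see [9]). By the definition of $j$ and Fact 3.2(b), some set $O$ of at most $k-j/3$ centers has $\mathrm{val}(O)\le2V$. Let $A'\subseteq A$ consist of a nearest center to each member of $O$. Then $d(x,A')\le2d(x,O)+d(x,A)$, so $\mathrm{val}(A')\le20V$.

Deleting a center of $A\setminus A'$ costs at most the sum of $d(x,A')^p$ over the points it serves. There are more than $j/3$ such centers, so one of them costs at most $60V/j\le120\lambda$. ∎

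**Lemma 5.4.** *Every $A\supseteq M$ satisfies $|A|\ge k-17j-9\,\overline{\mathrm{val}}(A)/\lambda$.*

*Proof:* Step 4(a) adds at most $\overline{\mathrm{val}}(A)/\lambda$ centers and yields a set $A'$ with $\mathrm{val}(A')\le\overline{\mathrm{val}}(A)$. By (1),

$$\sum_i\sum_{x\in C_i}\big(d(x,c_i)+d(x,A')\big)^p\le2\big(V+\overline{\mathrm{val}}(A)\big).$$

A cluster with $\Delta_i>\lambda$ whose half-ball misses $A'$ contributes more than $\lambda/4$ to the left side. Together with (2), this shows that at most $17j+8\,\overline{\mathrm{val}}(A)/\lambda$ of the k disjoint half-balls miss $A'$. ∎

We now turn to the rounding. By a telescoping product, the probability that no set $v\supseteq u$ is marked equals $\sigma_u$. Hence step 3(a) selects $v$ with probability $y_v$, and it leaves $x$ uncovered with probability $U_x=q_x+\sum_zP_{xz}$.

If step 3(a) covers $z$, let $Y_z$ be the $p$-th power of its distance to the optimal center of its set. Otherwise let $Y_z=\pi(z)^p$. Define $\hat Y_z$ in the same way after step 3(b), so that $\bar d(z,A)^p\le\hat Y_z$. An admissible pair has $\pi(x)\le(1+600L)\,d(x,z)$. So Lemma 5.2 gives

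$$\sum_z\mathbb E\,Y_z=\sum_vy_v\,\mathrm{cost}(v)+\sum_xU_x\pi(x)^p=O(\mathsf{OPT}). \tag{3}$$

**Lemma 5.5.** *The collapsed sets have expected total cost $O(\epsilon)\mathsf{OPT}$. After the Rounding Stage, $\mathbb E(|A|-k)^+=O(\epsilon j)$.*

*Proof:* Let $\kappa$ be the number of collapses. Each lowers the number of sets by at least $\tau$ and raises $\sum_zY_z$ by at most $\epsilon^3V$. Taking expectations in Lemma 5.4 and using (3),

$$k-\tau\,\mathbb E\kappa\ \ge\ \mathbb E|A|\ \ge\ k-O(j)-18\epsilon^3j\,\mathbb E\kappa .$$

Since $\tau\ge\epsilon^2j$, we get $\mathbb E\kappa=O(\epsilon^{-2})$. This proves the first statement, and also shows that $\sum_z\mathbb E\hat Y_z=O(\mathsf{OPT})$.

For a top set $T$, let $N_T\le\tau$ be the number of sets inside it after step 3(b). These variables are independent, and $|M|+\sum_T\mathbb EN_T\le k$.

Take a second, independent rounding, with variables $N'_T$ and $\hat Y'_z$. Form a hybrid that keeps, in each top set, the outcome with fewer sets. The hybrid has $\overline{\mathrm{val}}\le\sum_z(\hat Y_z+\hat Y'_z)$, whose expectation is $O(\mathsf{OPT})$. Its expected number of centers is at most $k-\frac12\sum_T\mathbb E|N_T-N'_T|$. Lemma 5.4 therefore gives $\sum_T\mathbb E|N_T-N'_T|=O(j)$. Consequently,

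$$\mathrm{Var}\Big(\sum_TN_T\Big)=\frac12\sum_T\mathbb E(N_T-N'_T)^2\le\tau\cdot O(j)=O(\epsilon^2j^2).$$

The expected excess over k is at most the square root of this variance. ∎

**Lemma 5.6.** *After the Rounding Stage, $\mathbb E\,\overline{\mathrm{val}}(A)\le(1+O(\epsilon))\mathsf{OPT}$.*

*Proof:* By Lemma 5.5, the covered points pay at most $\sum_vy_v\,\mathrm{cost}(v)+O(\epsilon)\mathsf{OPT}$ in expectation.

Fix $x$ with $U_x>0$, and let $G_x$ be the event that $x$ is uncovered after step 3(b). Then $\Pr[G_x]\le U_x$. We have $\bar d(x,A)\le\pi(x)$, and $\bar d(x,A)\le d(x,z)+\bar d(z,A)$ for every $z$. Average the $p$-th powers of these bounds with weights $q_x/U_x$ and $P_{xz}/U_x$. By (1),

$$\mathbb E\big[\mathbf 1_{G_x}\bar d(x,A)^p\big]\le q_x\pi(x)^p+\sum_zP_{xz}\Big((1+\epsilon)d(x,z)^p+\frac2\epsilon\,e_{xz}\Big),$$

where $e_{xz}=\mathbb E[\mathbf 1_{G_x}\bar d(z,A)^p]/U_x$. By Lemma 5.2, it suffices to prove that $\sum_{x,z}P_{xz}e_{xz}=O(\epsilon^2)\mathsf{OPT}$.

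Let $W_z=\mathbb EY_z+\mathbb E\hat Y_z$, so that $\sum_zW_z=O(\mathsf{OPT})$. Let $u(x,z)$ be the smallest set of $\mathcal L$ containing both $x$ and $z$, or $\top$ if there is none. We claim that

$$e_{xz}\le\min\{\pi(z)^p,\ W_z/\sigma_{u(x,z)}\}. \tag{4}$$

The first bound is immediate. For the second, let $F_x\supseteq G_x$ be the event that no set containing $x$ is marked. It has probability $U_x$.

If $u(x,z)=\top$, then $\hat Y_z$ is independent of $F_x$, and so $e_{xz}\le\mathbb E\hat Y_z$.

Otherwise $x$ and $z$ lie in the same top set. On $G_x$ this set is not collapsed, so $e_{xz}\le\mathbb E[Y_z\mid F_x]$. Sets that contain $x$ but not $z$ have no influence on $Y_z$. We may therefore condition only on the event that no set containing both points is marked. This event has probability $\sigma_{u(x,z)}$, which proves (4).

Now fix $z$ with $\pi(z)>0$, and let $\theta=W_z/(\epsilon^2\pi(z)^p)$. We split the points $x$ with $P_{xz}>0$ into two groups.

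- If $\sigma_{u(x,z)}\ge\theta$, then (4) and admissibility give $e_{xz}\le\epsilon^2\pi(z)^p=O(\epsilon^2)\,d(x,z)^p$.
- The remaining $x$ all lie in the largest $u\in\mathcal L\cup\{\top\}$ that contains $z$ and has $\sigma_u<\theta$. The load constraint for $u$ bounds their total weight by $4\eta\theta$. So they contribute at most $4\eta\theta\,\pi(z)^p=4\epsilon^2W_z$.

Summed over $z$, each group contributes $O(\epsilon^2)\mathsf{OPT}$. ∎

We can now put the pieces together.

**Theorem 5.7.** *For every $\epsilon\in(0,1)$ there are $\eta=\Omega(\epsilon^4)$ and $\zeta=2^{-O(\epsilon^{-8})}$ with the following property. Given $m$ and an $(m,\eta,\zeta)$-locally stable instance, a randomized algorithm returns, with probability at least $1/2$, a k-clustering of cost at most $(1+\epsilon)\mathsf{OPT}$. It runs in time $n^{m+O(1/\epsilon^3)}$ for k-median and $n^{O(m/\epsilon+1/\epsilon^4)}$ for k-means.*

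*Proof:* Theorem 4.3 covers the case $j<\epsilon^{-2}$. Otherwise, Lemmas 5.5 and 5.6 give $\mathbb E\Psi(A)\le(1+O(\epsilon))\mathsf{OPT}$. By Markov's inequality, $\Psi(A)\le(1+\epsilon)\mathbb E\Psi(A)$ with probability at least $\epsilon/2$. In that event $\Psi(A)\le2V$, and Lemma 5.3 yields a solution of cost $(1+O(\epsilon))\mathsf{OPT}$.

Repeat the last two stages $\lceil2/\epsilon\rceil$ times for each guess, return the cheapest solution found, and rescale $\epsilon$. The time bounds are checked in Section 5-B. ∎

**Corollary 5.8.** *Both problems have a randomized PTAS on each of the following classes:*

- *(a) instances with $\mathsf{OPT}_{(k-t)}>(1+\alpha)\mathsf{OPT}$, for constants $t$ and $\alpha>0$;*
- *(b) balanced instances with $\mathsf{OPT}_{(k-1)}>(1+\omega(1/k))\mathsf{OPT}$;*
- *(c) balanced instances with $\mathsf{OPT}_{(k-t)}>(1+\alpha)\mathsf{OPT}$, for a constant $\alpha>0$ and $t=o(k)$;*
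- *(d) $(1+\alpha,\delta)$ approximation-stable instances with constant $\alpha>0$ and target clusters of size $\Omega(\delta n)$.*

*Proof:* Fix $\epsilon$, and with it $\eta$ and $\zeta$. Every instance is $(k,\eta,0)$-locally stable, so we may assume that k exceeds any given constant. For (a), apply Claim 3.3 with $w=1/(m+1)$ and a large constant $m$. For (b) and (c), apply it with $m=0$ and $w=O(1/k)$. Part (d) follows from (a) and Claim 3.4. ∎

### B. Runtime analysis

A laminar family on n points has fewer than $2n$ sets, so the linear program has $O(n^2)$ variables and constraints. The Repair Stage adds each data point at most once. Thus one run of Figure 1 takes time polynomial in the input length and $1/\epsilon$.

There are at most $k+1$ values of $j$, and at most $m+\epsilon^{-3}$ centers are guessed. The call to Theorem 4.3 has $g=O(\epsilon^{-3})$. Together these give the bounds in Theorem 5.7.

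## 6. Discussion and Open Problems

Theorem 5.7 enlarges the class of instances known to have a PTAS. It does not speed up the schemes for $\beta$-distributed instances. On those, Theorem 4.3 matches the k-median exponent of [2], and the randomized k-means scheme of [16] remains faster.

Three quantitative questions remain. First, Theorem 3.6 shows that $\eta$ must be $O(\epsilon)$ for k-median, whereas our algorithm needs $\eta$ of order $\epsilon^4$ and an exponentially small $\zeta$. Can both be linear in $\epsilon$? Second, the constant 100 in Definition 3.1 comes from Lemma 5.1. How close can it be brought to the constants known for center proximity [3], [5]? Third, our lower bounds concern k-median only. Are the thresholds in Corollary 5.8(b) and (c) also sharp for Euclidean k-means?
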